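# Beyond Connectivity: Alignment and Perpetual Milling in Receding-Horizon Cluster Flocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether planning ahead aligns a constraint-driven flock when the neighbor relation is not mutual. Each boid minimizes its energy plus a slack penalty, and the plans form a Nash equilibrium that is recomputed continuously over a finite horizon. For point boids without speed or control limits, on a fixed strongly connected topology, we prove that velocity consensus holds for all slack weights if and only if every link is reciprocated. In that case every horizon works, and the worst-case disagreement has exact order $t^{-1/2}$. Otherwise, suitable boid-dependent radii and weights defeat every horizon. Finally, we construct 22 boids that each follow their seven nearest neighbors under a common hard aggregation constraint and, for every horizon, rotate forever without colliding.

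## I. Introduction

Most flocking controllers since Reynolds [1] contain a rule that matches velocities. Beaver and Malikopoulos [2] proposed to drop that rule. Their boids plan over a horizon and spend the least energy needed to avoid collisions and stay near the center of their $k$ nearest neighbors. Theorem 2 of [2] asserts that velocity consensus then emerges on any fixed connected topology, and the authors expect this to extend to topologies that change with the motion. They leave the replanning scheme unspecified and list conditions on the slack variables as ongoing work.

The nearest-neighbor relation is not symmetric, so a boid may spend energy following a neighbor that ignores it. This paper asks whether that matters, and whether a longer horizon can make up for it. We study an idealized implementation in which every boid knows its neighbors' plans exactly and replans continuously.

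We make three contributions.

1. For point boids on a fixed, connected, reciprocal topology, we prove consensus for every horizon and all finite slack weights, with the sharp worst-case rate (Theorem 1).
2. On every other fixed strongly connected topology, we show that consensus fails for some weights. For suitable radii and weights it fails at every horizon (Theorem 2).
3. With a common radius and hard constraints, we construct two collision-free rotating flocks for every horizon. One is exponentially stable on a fixed topology (Theorem 3), and the other obeys the nearest-neighbor rule without ties (Theorem 4).

Thus, in this implementation, neither the consensus statement of [2] nor its expected extension holds without a further hypothesis.

Section II reviews related work and Section III sets up the planning game. Section IV contains the results and proofs, and Section V lists open questions.

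## II. Predictive Flocking

Predictive consensus on directed graphs can be enforced through contraction or terminal constraints [3], [4]. The model of [2] has neither, and its cost does not involve velocity. Stability guarantees for receding-horizon games use monotonicity and dissipativity [5], or a terminal cost taken from an infinite-horizon equilibrium [6]. Salizzoni et al. [7] showed that long horizons need not stabilize unconstrained linear-quadratic games, and they identify constrained games as the main open direction. Our long-horizon failure is a nonlinear one, a bounded rotation whose size is set by the constraint.

A second line of work lets agents react to linearly extrapolated positions. Gerlee et al. [8] observed kinetic energy decaying like $1/t$ in such models. Shu and Tadmor [9] proved alignment for symmetric all-to-all forces that attract at every distance. For attractive-repulsive forces, they proved a $t^{-1/2}$ velocity bound for two agents with small data. Theorem 1 is global, holds for any number of boids, and concerns optimized plans whose penalty vanishes on a whole disk. Its proof uses the position-velocity cross term, as [9] does. The new ingredient is that the running cost is convex in time along every plan.

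It is well known that non-real Laplacian eigenvalues can destabilize linear second-order consensus [10], and that directed cycles can produce circling [11]. To find such eigenvalues we use the geometry of non-reversible Markov chains described by Doyle and Steiner [12].

## III. Problem Formulation

Consider $N\ge2$ boids with dynamics $\dot p_i=v_i$, $\dot v_i=u_i$. We identify the plane with $\mathbb C$, write $\mathrm i$ for the imaginary unit, and set $y\cdot z=\operatorname{Re}\sum_j\bar y_jz_j$. Boid $i$ has a set $\mathcal N_i\not\ni i$ of $k$ neighbors. Its offset from their center is
$$q_i=(Lp)_i=p_i-\frac1k\sum_{j\in\mathcal N_i}p_j .$$
The *relative state* is $X=(Lp,Lv)$.

**Definition 1.** The topology is *reciprocal* if $j\in\mathcal N_i$ implies $i\in\mathcal N_j$.

Fix a horizon $T>0$, flocking radii $D_i>0$, and slack weights $\alpha_i\in(0,\infty)$. In [2] the weights may differ between boids, while the radius is common. Eliminating the slack variable from Problem 1 of [2] gives the following problem.

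**Problem 1.** Given the current state and the plans of its neighbors, boid $i$ chooses $u_i\in L^2[0,T]$ to minimize
$$\int_0^T\Big(\tfrac12|u_i|^2+w_i(q_i)\Big)ds,\qquad w_i(q)=\tfrac{\alpha_i}{2}\big(|q|^2-D_i^2\big)_+ .$$
In the *hard version*, the penalty is replaced by the constraint $|q_i(s)|\le D_i$.

**Assumption 1.** The topology is fixed and strongly connected.

Under Assumption 1 there are $\pi_i>0$ with $\pi^{\mathsf T}L=0$, and for some $c>0$,
$$\mathcal Q(y):=\sum_i\pi_i\,y_i\cdot(Ly)_i=\frac1{2k}\sum_i\sum_{j\in\mathcal N_i}\pi_i|y_i-y_j|^2\ \ge\ c|Ly|^2. \tag{1}$$

**Assumption 2.** The boids are points, and there are no speed or control limits.

The convergence analysis of [2] also drops these limits. Theorem 4 restores the nearest-neighbor rule and the safety constraint $|p_i-p_j|\ge2R$. Note that an optimal plan stays optimal when we add a constraint that it already satisfies.

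### A. The Replanning Problem

Each boid needs its neighbors' plans in order to compute its own. We resolve this by requiring the plans to be mutually consistent. Primes denote derivatives in planning time $s$, and dots denote derivatives in real time $t$.

**Definition 2.** An *equilibrium* is a joint plan $u$ in which every $u_i$ solves Problem 1. A *flight* is a motion $p(t)$, $t\ge0$, with locally absolutely continuous velocity, such that for almost every $t$ we have $\ddot p(t)=u(0)$ for some equilibrium from the current state. It reaches *velocity consensus* if $v_i-v_j\to0$ for all $i,j$. A *mill* is a flight $p(t)=e^{\mathrm i\omega t}z$ with real $\omega\ne0$ and $Lz\neq0$.

## IV. Equilibrium Properties

We first show that the relative motion is governed by a well-defined feedback.

**Lemma 1.** In either version of Problem 1, all equilibria from the same relative state have the same $q$. For finite weights, the following also hold.

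(a) A plan is an equilibrium if and only if
$$u''=-\xi,\qquad u(T)=u'(T)=0,\qquad \xi_i=\mu_iq_i, \tag{2}$$
for an *admissible* $\mu$. This means that $\mu_i(s)\in[0,\alpha_i]$, with $\mu_i=0$ where $|q_i|<D_i$ and $\mu_i=\alpha_i$ where $|q_i|>D_i$.

(b) Equilibria and flights exist from every state, and $Lu\in C^1[0,T]$ depends continuously on $X$.

(c) Let $KX$ be the value of $Lu(0)$ obtained from (2) with $\mu_i\equiv\alpha_i$. Then $K$ is complex-linear, and at equilibrium $Lu(0)-KX$ is bounded uniformly in $X$.

*Proof.* Let $u,\tilde u$ be equilibria. Against the plans $u_j$, boid $i$ can realize $\tilde q_i$ by adding $(L(\tilde u-u))_i$ to its control. Optimality and convexity give
$$\int_0^T\Big(u_i\cdot(L(\tilde u-u))_i+w_i(\tilde q_i)-w_i(q_i)\Big)ds\ge0,$$
with the $w_i$ terms absent in the hard version. Exchange $u$ and $\tilde u$, add, and sum with weights $\pi_i$. This gives $\int\mathcal Q(\tilde u-u)\le0$, so $\tilde q=q$.

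Part (a) is the first-order condition of a convex problem, since admissibility says that $\xi_i\in\partial w_i(q_i)$.

For (b), fix any measurable $\mu$ with $0\le\mu_i\le\alpha_i$, so that (2) is linear. Let $q^0(s)=q(0)+sq'(0)$. Two integrations by parts give
$$\int_0^T\mathcal Q(u)=\sum_i\pi_i\int_0^T\mu_i\,q_i\cdot(q_i^0-q_i)\le\frac14\sum_i\pi_i\alpha_i\int_0^T|q_i^0|^2 .$$
By (1) and (2), $\|u\|_{W^{2,\infty}}\le C|X|$. The Fredholm alternative therefore gives a unique solution. By the Arzelà–Ascoli theorem it is continuous in $C^1$ as a function of $(X,\mu)$, where $\mu$ carries the weak\* topology.

Send $\mu$ to the set of multipliers admissible for the resulting $q$. This map on a compact convex set has a closed graph and nonempty convex values. It has a fixed point by the Kakutani–Fan–Glicksberg theorem, and that fixed point gives an equilibrium. Compactness and the uniqueness of $q$ give continuity of $Lu$ in $X$. The equation $\ddot q=Lu(0)$ thus has a continuous right-hand side of linear growth, and hence global solutions. A measurable choice of equilibria lifts them to flights.

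For (c), write $\xi_i=\alpha_iq_i+b_i$ with $|b_i|\le\alpha_iD_i$. The linear problem with $\mu=\alpha$ is invertible, so $b$ makes a bounded contribution. ∎

### A. The Reciprocal Topology Case

In this subsection the weights are finite and $L$ is symmetric. Put $\langle y,z\rangle=y\cdot Lz$ and $\|y\|^2=\langle y,y\rangle$. This seminorm is equivalent to $|Ly|$ and to $\max_{i,j}|y_i-y_j|$. Along an equilibrium, define
$$W(s)=\sum_iw_i(q_i(s)),\qquad Y(s)=\tfrac12\|u(s)\|^2+W(s),$$
$$V=\int_0^TY\,ds,\qquad U=\int_0^T\|u\|^2ds .$$
By Lemma 1, these depend only on $X$.

**Lemma 2.** The function $Y$ is convex on $[0,T]$, and
$$\langle u',v\rangle=Y(T)-Y+\|u\|^2. \tag{3}$$

*Proof.* For almost every $s$,
$$W(s+h)-W(s)\ge\xi(s)\cdot\big(q(s+h)-q(s)\big). \tag{4}$$
Add the inequalities for $h$ and $-h$, divide by $h^2$, and let $h\to0$. In the sense of distributions, $W''\ge\xi\cdot q''=-\langle u'',u\rangle$. Hence $Y''\ge\|u'\|^2\ge0$.

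Since $W$ is Lipschitz, (4) also gives $W'=\xi\cdot q'=-\langle u'',v\rangle$ almost everywhere. Thus $\langle u',v\rangle-\frac12\|u\|^2+W$ is constant. Its value at $T$ is $Y(T)$, which proves (3). ∎

**Lemma 3.** Let $\mathcal E=\frac12\|v\|^2+\frac T2V$. Along every flight, $\dot{\mathcal E}=-\Gamma$, where
$$\Gamma=2U+\Big[\tfrac T2\big(Y(0)+Y(T)\big)-V\Big]\ \ge\ 2U. \tag{5}$$

*Proof.* Compare the equilibria from two states, and let $\delta$ denote their difference. Convexity and integration by parts give
$$\delta V\ge\int_0^T\big(\langle u,\delta p''\rangle-\langle u'',\delta p\rangle\big)ds=\langle u'(0),\delta p(0)\rangle-\langle u(0),\delta v(0)\rangle .$$
So $V$ has a subgradient that is continuous in $X$, and is therefore $C^1$. By (3), along a flight,
$$\dot V=\langle u'(0),v(0)\rangle-\|u(0)\|^2=Y(T)-Y(0).$$
Using $u(T)=0$ and (3) again,
$$\frac d{dt}\tfrac12\|v\|^2=\langle u(0),v(0)\rangle=-\int_0^T\big(\langle u',v\rangle+\|u\|^2\big)ds=V-TY(T)-2U .$$
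These two identities give $\dot{\mathcal E}=-\Gamma$. The bracket in (5) is the error of the trapezoid rule for the convex function $Y$, so it is nonnegative. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold with a reciprocal topology. Fix any horizon, radii, and finite weights, and let $\mathcal B$ be a bounded neighborhood of $X=0$. There are $c,C>0$ with the following properties.

(a) Every flight from $\mathcal B$ satisfies, for all $t\ge1$,
$$\max_{i,j}|v_i(t)-v_j(t)|+\max_i\big(|q_i(t)|-D_i\big)_+\le Ct^{-1/2}.$$

(b) For each $t\ge1$, some flight from $\mathcal B$ has $\max_{i,j}|v_i(t)-v_j(t)|\ge ct^{-1/2}$.

*Proof.* Constants may depend on $\mathcal B$ and the parameters. By Lemma 3, $\mathcal E\le C$. Along every plan, $|q'(s)|\le C\sqrt{\mathcal E}$, and $W(s)\le V/T$ for some $s$. Hence
$$|q_i(s)|\le D_i+C\sqrt{\mathcal E}\qquad\text{for all }s\in[0,T]. \tag{6}$$
Integrating by parts twice, we obtain
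$$M:=\sum_i\int_0^Ts^2\mu_i|q_i|^2ds=-\int_0^T\langle u,(s^2p)''\rangle\,ds\le C\sqrt U. \tag{7}$$

First, we claim that $Y(s_*)\le CU$ for some $s_*\in[T/3,2T/3]$. If $W$ vanishes on a subset of this interval of measure at least $T/6$, average $Y$ over that subset. Otherwise $M\ge(T/3)^2(T/6)\min_i\alpha_iD_i^2$. Then (7) bounds $U$ from below, and a point with $Y(s_*)\le3V/T\le C$ suffices.

The trapezoid rule on $[0,s_*]$ and $[s_*,T]$ gives $V\le\frac T3(Y(0)+Y(T))+\frac T2Y(s_*)$. Together with (5), this yields $Y(0)+Y(T)\le C\Gamma$. Therefore
$$\|u(0)\|^2+V\le C\Gamma. \tag{8}$$

Next, along a flight, $\frac d{dt}\langle p,v\rangle=\|v\|^2+\langle p,u(0)\rangle$. Since $V$ and $\|p\|$ are bounded, (8) gives
$$2\mathcal E\le\frac d{dt}\langle p,v\rangle+C\sqrt\Gamma .$$
Integrate over $[t,2t]$, using the monotonicity of $\mathcal E$ and $\int_t^{2t}\Gamma\le\mathcal E(t)$. For $t\ge1$ we get
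$$2t\,\mathcal E(2t)\le C\sqrt{\mathcal E(t)}+C\sqrt{t\,\mathcal E(t)}\le C\sqrt{t\,\mathcal E(t)} .$$
Induction over dyadic intervals shows that $t\,\mathcal E(t)$ is bounded. With (6), this proves (a).

Finally, consider the angular momentum $\ell=\langle\mathrm ip,v\rangle$. By (2), and because $\mathrm iq_j\cdot q_j=0$,
$$\dot\ell=\mathrm iq(0)\cdot u(0)=\sum_j\int_0^Ts\,\mu_j\,\big(\mathrm i(q_j(s)-q_j(0))\big)\cdot q_j(s)\,ds .$$
Since $|q_j|\ge D_j$ wherever $\mu_j>0$, (7) gives $|\dot\ell|\le CM\sqrt{\mathcal E}\le C\sqrt{\mathcal E\Gamma}$.

Fix a small $p^0$ with $\|p^0\|>0$ and $|(Lp^0)_i|\le D_i/2$. Start from $(p^0,\mathrm i\varepsilon p^0)\in\mathcal B$, with $0<\varepsilon\le\min(1,1/T)$. The zero plan is an equilibrium there, so $\mathcal E(0)=\frac12\varepsilon^2\|p^0\|^2$ and $\ell(0)=\varepsilon\|p^0\|^2$. The Cauchy–Schwarz inequality gives $|\ell(t)-\ell(0)|\le C\varepsilon^2\sqrt t$. Taking $\varepsilon=c_0t^{-1/2}$ with $c_0$ small gives $\ell(t)\ge\ell(0)/2$. Part (b) follows from $|\ell|\le C\|v\|$. ∎

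### B. The Non-Reciprocal Topology Case

We now look for flights in which the flock keeps its shape while it turns.

**Definition 3.** A *mode with lag* $\phi\in(0,\pi/2)$ consists of numbers $m_i>0$, a vector $z$ with $Lz\ne0$, and a number $\lambda$ of argument $-\phi$, such that
$$m_i(Lz)_i=\lambda z_i\quad\text{for all }i.$$
The radii are *matched* to the mode if $D_i=|(Lz)_i|$ whenever $(Lz)_i\ne0$.

The next lemma combines two facts discussed in [12]: commute times obey the triangle inequality, and irreversibility can be detected on three states. The latter is due to Coppersmith, Tetali, and Winkler. We include a full proof.

**Lemma 4.** Every non-reciprocal topology satisfying Assumption 1 has a mode with lag at most $0.15$.

*Proof.* The matrix $B=\operatorname{diag}(\pi)L$ has zero row and column sums and is not symmetric. By (1), it has an inverse $G$ on $H=\mathbf 1^\perp\subset\mathbb R^N$. The form $g(x,y)=x^{\mathsf T}Gy$ is positive definite and not symmetric. For a nonzero vector $\nu\ge0$, let
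$$S_\nu=\big(\operatorname{diag}\nu-\nu\nu^{\mathsf T}/\mathbf 1^{\mathsf T}\nu\big)G .$$
Suppose $\nu>0$ and $y=\lambda S_\nu y\neq0$. Then $z=(y_i/\nu_i)_i$ differs from $\lambda Gy$ by a constant vector, so $(\pi_i/\nu_i)(Lz)_i=\lambda z_i$. By continuity, it suffices to find $\nu\ge0$ for which $S_\nu$ has a nonzero eigenvalue with argument in $(0,0.15)$.

Fix an index $a$. The vectors $e_a-e_j$ span $H$, so $g$ is non-symmetric on some plane $H_3=\operatorname{span}(e_a-e_b,e_a-e_c)$. On $H_3$, its symmetric part can be written as $\sum_{j\in\{a,b,c\}}r_jx_jy_j$.

We claim that $r_j\ge0$. The vector $y=G(e_a-e_c)$ has $(Ly)_j\le0$ for $j\ne a$, so it attains its maximum at $a$. Hence $g(e_a-e_b,e_a-e_c)\ge0$. Exchanging $b$ and $c$ and averaging gives $r_a\ge0$. The same argument applies to $r_b$ and $r_c$.

If $\nu$ has support $\{a,b,c\}$, then $S_\nu$ maps into $H_3$, and
$$\sum_{j\in\{a,b,c\}}x_j(S_\nu y)_j/\nu_j=g(x,y)\qquad(x,y\in H_3).$$
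Its two eigenvalues on $H_3$ therefore have positive real parts. For $1/\nu_j$ close to $r_j$, they are close to $1\pm\mathrm i\gamma$ for some $\gamma\ne0$. Now decrease $\nu_a$ to zero. The limiting map has rank one and positive trace. So $\operatorname{tr}/(2\sqrt{\det})$, computed on $H_3$, moves continuously from below $1$ to $+\infty$. While it is below $1$, it equals the cosine of the argument of the eigenvalues. That argument thus takes arbitrarily small positive values. ∎

Along a mode, the game reduces to one complex equation, which we solve next.

**Lemma 5.** Let $0<\phi\le0.15$ and $A>0$. There are $s_0\in[0,1)$, $\sigma\ne0$, and $f:[0,1]\to\mathbb C$ such that
$$f''(s)=-Ae^{-\mathrm i\phi}\int_{s_0}^1(r-s)_+f(r)\,dr,\qquad (f,f',f'')(0)=(1,\sigma,\sigma^2), \tag{9}$$
and $|f|$ is nondecreasing and at most $1.17$. Moreover, either (i) $\operatorname{Re}\sigma=0$, or (ii) $\operatorname{Re}\sigma>0$ and $s_0=0$. We can take case (i) if $A\ge1/5$, and case (ii) if $A$ is small enough.

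*Proof.* Consider all $s_0\in[0,1)$ for which $\beta:=A(1-s_0^2)/2\le1/10$. Let $\varrho$ be the probability measure on $[s_0,1]$ proportional to $r\,dr$. Its mean is at least $2/3$. Given $f$, put $F=\int f\,d\varrho$ and
$$\sigma=\mathrm ie^{-\mathrm i\phi/2}\sqrt{\beta F},\qquad h(s)=-\beta e^{-\mathrm i\phi}\int(1-s/r)_+f(r)\,d\varrho(r),$$
using the principal square root. A fixed point of
$$f\mapsto1+\sigma s+\int_0^s(s-r)h(r)\,dr$$
solves (9). Note that $|h(s)|\le\beta(1-s)\|f\|_\infty$.

On the ball $\|f-1\|_\infty\le1/2$, we have $|\sigma|\le0.39$, and the integral term is at most $0.05$. The map preserves this ball and has Lipschitz constant at most $\sqrt{\beta/2}+\beta/3<0.26$. It therefore has a unique fixed point in the ball, which is continuous in $s_0$. This fixed point satisfies
$$|f-1-\sigma s|\le\tfrac\beta3\|f\|_\infty,\qquad|f'-\sigma|\le\tfrac\beta2\|f\|_\infty,\qquad\arg\sigma=\tfrac\pi2-\tfrac12(\phi-\arg F). \tag{10}$$
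In particular $\operatorname{Im}\sigma>0$, and $\operatorname{Re}\sigma$ has the sign of $\phi-\arg F$. This sign is positive for small $\beta$, uniformly in $s_0$.

Suppose that $\operatorname{Re}\sigma\ge0$. Then $1+\sigma s$ lies in the first quadrant and has real part at least $1$. Thus $\arg F\ge-0.051$ and $\frac\pi2-\arg\sigma\le0.101$. It follows that $\|f\|_\infty\le|1.04+0.39\mathrm i|+0.05<1.17$, and so
$$|\sigma|\le0.343,\quad\operatorname{Re}\sigma\le0.035,\quad|f-1-\sigma s|\le0.039,\quad|f'-\sigma|\le0.059. \tag{11}$$
If also $\beta=1/10$, then $|F|\ge0.961$ and $\operatorname{Im}\sigma\ge0.308$. Hence
$$\arg F\ge\arg\big(1+\tfrac23\sigma\big)-\arcsin0.039\ge\arctan\tfrac{0.205}{1.024}-0.04>0.15,$$
which contradicts $\operatorname{Re}\sigma\ge0$.

As $s_0$ decreases from $1$, we therefore reach either $\operatorname{Re}\sigma=0$, or $s_0=0$ with $\operatorname{Re}\sigma>0$ and $A/2<1/10$. This gives the two cases, and (11) holds in both.

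It remains to prove monotonicity. The function $\rho=|f|^2/2$ has $\rho'(0)=\operatorname{Re}\sigma\ge0$ and $\rho''(0)=2(\operatorname{Re}\sigma)^2$. By (9),
$$\rho'''(s)=A\int_{\max(s,s_0)}^1\big(e^{-\mathrm i\phi}f(r)\big)\cdot\big(f(s)-3(r-s)f'(s)\big)\,dr .$$
By (11), the first factor has argument at most $0.38$ in absolute value. The second lies within $0.216$ of $1+\sigma(4s-3r)$, where $4s-3r\in[-3,1]$. Its argument is thus at most
$$\arctan\tfrac{1.029}{0.895}+\arcsin\tfrac{0.216}{0.895}<1.1$$
in absolute value. Since $0.38+1.1<\pi/2$, we have $\rho'''\ge0$, and hence $\rho'\ge0$. ∎

**Property 1.** Let the radii be matched to a mode, and let $T>0$.

(a) The hard version has a mill.

(b) If $\phi\le0.15$ and $\alpha_i=\theta m_i$ with $\theta>0$, some flight fails to reach velocity consensus. It can be taken to be a mill if $\theta|\lambda|T^4\ge1/5$.

In these flights, every planned configuration is a complex multiple of $z$. If $\phi\le0.15$, the multiple has modulus at least $1/1.17$.

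*Proof.* Rescale time so that $T=1$. This multiplies the weights by $T^4$.

For (b), apply Lemma 5 with $A=\theta|\lambda|T^4$, and set $p(t)=e^{\sigma t}z/|f(s_0)|$. At time $t$, consider the plan $s\mapsto f(s)p(t)$. By (9) and Definition 3, it satisfies (2) with $\mu_i=\alpha_i\mathbf 1_{[s_0,1]}$, where we take $\mu_i=0$ instead if $z_i=0$. This multiplier is admissible in both cases of Lemma 5, because $|f|$ is nondecreasing. The initial velocity and control of the plan are $\dot p(t)$ and $\ddot p(t)$. So $p$ is a flight, and $|L\dot p|$ is positive and nondecreasing.

For (a), choose $\omega\in(0,\sqrt3)$ with $\arg(1-\omega^2/3+\mathrm i\omega)=\phi$, and let
$$f(s)=1+\mathrm i\omega s-\omega^2\Big(\frac{s^2}2-\frac{s^3}6\Big).$$
Then $\lambda f(1)>0$, and
$$|f(s)|^2=1+\frac{\omega^2s^3}3+\omega^4\Big(\frac{s^2}2-\frac{s^3}6\Big)^2 \tag{12}$$
is increasing. Set $p(t)=e^{\mathrm i\omega t}z/|f(1)|$. The plan $f(s)p(t)$ is feasible and has the form
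$$u_i(s)=-n_i(1-s)\,q_i(1),\qquad n_i>0,\qquad |q_i(1)|\in\{0,D_i\}. \tag{13}$$
Any feasible plan of this form is an equilibrium. Indeed, a feasible deviation of boid $i$ has $\int u_i\cdot\delta u_i=-n_i\,q_i(1)\cdot\delta q_i(1)\ge0$. Finally, $\omega\le\tan\phi$, so $|f(1)|<1.17$ when $\phi\le0.15$. ∎

By (12), the boids in the hard mill stay strictly inside their disks. They spend energy at a constant rate to avoid a boundary that is always one horizon away.

**Theorem 2.** Let Assumptions 1 and 2 hold with a non-reciprocal topology. There are $m_i>0$ such that the weights $\alpha_i=\theta m_i$ have the following properties.

(a) Take any radii, and let $\theta T^4$ be small enough. There are a nonzero complex-linear functional $\Lambda$ and a constant $C$ such that the diameter of the flock grows exponentially on every flight with $|\Lambda X(0)|>C$.

(b) There are radii, independent of $\theta$ and $T$, such that for all $\theta,T>0$ some flight fails to reach velocity consensus. For these radii there is a mill whenever $\theta T^4$ is large enough, and for every $T$ in the hard version.

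*Proof.* Take the mode from Lemma 4. Part (b) is Property 1.

For (a), case (ii) of Lemma 5 shows that $e^{\sigma t/T}Lz$ solves the linear system $\ddot q=KX$, with $\operatorname{Re}\sigma>0$. Let $\Lambda$ be a left eigenvector of this system for the eigenvalue $\sigma/T$. By Lemma 1(c), every flight satisfies
$$\frac d{dt}\Lambda X=\frac\sigma T\Lambda X+O(1).$$
So if $|\Lambda X(0)|$ is large enough, then $\Lambda X=c\,e^{\sigma t/T}+O(1)$ with $c\ne0$. The integral of $\Lambda X$ over $[0,t]$ is at most $C(1+t)\max_{[0,t]}|q|$ in modulus. Thus the diameter reached by time $t$ grows exponentially in $t$. ∎

**Corollary 1.** Under Assumptions 1 and 2, fix any horizon and any radii, for example a common radius. All flights reach velocity consensus for all finite slack weights if and only if the topology is reciprocal.

*Proof.* Combine Theorems 1(a) and 2(a), noting that the diameter grows at most linearly under velocity consensus. ∎

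Failure at every horizon also occurs for identical boids. Let $N\ge7$ be odd, and let boid $j$ follow all other boids except $j-(N-1)/2$, modulo $N$. Then $z_j=e^{2\pi\mathrm ij/N}$ and $m_j=1$ form a mode with $\lambda=(N-1-e^{\mathrm i\pi/N})/(N-2)$ and $\phi<0.09$. After scaling $z$, Property 1 applies to every common radius and every common weight.

Next, we show that a mill can attract an open set of states.

**Theorem 3.** Let $N=3$ and $\mathcal N_j=\{j+1\}$, modulo $3$. In the hard version with a common radius $D$, for every $T>0$ there is a mill whose orbit of relative states is locally exponentially stable. Near this orbit, all distances between boids exceed $0.9D$.

*Proof.* Take $T=D=1$ and $z_j=e^{2\pi\mathrm ij/3}$. Then $Lz=\lambda z$ with $\lambda=\sqrt3e^{-\mathrm i\pi/6}$, and Property 1(a) gives a mill with $\omega<1/\sqrt3$. The distances between boids are the $|q_j|$, which exceed $0.94$ by (12).

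Near the mill, write $q=az+b\bar z$. We seek a plan with $q(1)=ez$, where $|e|=1$, and
$$u_j(s)=-3(1-s)\big(\rho+2\operatorname{Re}(\tau z_j)\big)ez_j,\qquad\rho\in\mathbb R,\ \tau\in\mathbb C.$$
The terminal condition becomes
$$a+\dot a=e(1+\lambda\rho),\qquad b+\dot b=e\bar\lambda\tau. \tag{14}$$
On the mill, $\rho>0$ and $\tau=0$. Since $\operatorname{Re}(\bar\lambda(1+\lambda\rho))>0$, the implicit function theorem solves (14) smoothly for $(e,\rho,\tau)$ nearby. The plan remains feasible, because (12) is strictly increasing with positive derivative at $s=1$. By (13) it is an equilibrium, and by Lemma 1 it determines the relative motion.

With $d(s)=s^2+3s+3$, that motion is
$$d(\partial_t)\,b=0,\qquad d(\partial_t)\,a=3e .$$
So $b$ decays exponentially. We linearize the second equation in the rotating frame, where the mill has $e=1$. The number $d_0=d(\mathrm i\omega)$ is a positive multiple of $\bar\lambda$, and $d_0(1+\lambda\rho)=3(1+\mathrm i\omega)$ on the mill. Writing $\delta e=\mathrm i\psi$ and using (14), we obtain
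$$d(\partial_t+\mathrm i\omega)\,\delta a=3\mathrm i\psi,\qquad3\psi=\operatorname{Im}\big[d_0(1+\partial_t+\mathrm i\omega)\,\delta a\big].$$
With $\operatorname{Re}$ acting on coefficients, the characteristic polynomial is
$$\operatorname{Re}\Big[\big(d(s+\mathrm i\omega)-d_0(1+s+\mathrm i\omega)\big)\,d(s-\mathrm i\omega)\Big]=s\Big[s^3+(3+\omega^2)s^2+3(1+\omega^2)s+\omega^2(3+\omega^2)\Big].$$
The simple root at zero corresponds to rotation along the orbit. The cubic is Hurwitz because its coefficients are positive and $3(1+\omega^2)>\omega^2$. ∎

### C. The Nearest-Neighbor Case

So far the topology has been prescribed. We now construct a mill whose own geometry generates the topology that drives it. We use $k=7$, in the range observed for starlings [13]. As in [2], each boid treats its neighborhood center as a given function of time when it optimizes.

**Theorem 4.** Let $N=22$, with a common radius $D$ and body radius $R\le D/5$. Let each boid follow its seven nearest neighbors, subject to the safety constraint.

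(a) For every $T>0$, the hard version has a mill.

(b) There are $m_i\in[0.93,1]$ such that, with $\alpha_i=\theta m_i$, for all $\theta,T>0$ some flight fails to reach velocity consensus. It is a mill if $\theta T^4\ge1$.

In these flights and their plans, the seven nearest neighbors of each boid are uniquely determined and never change.

*Proof.* Let $\gamma=\pi/7$ and $\zeta=e^{2\mathrm i\gamma}$. Place one boid at the origin and the others, indexed modulo $21$, at
$$z_{3j}=\zeta^j,\qquad z_{3j+1}=ae^{\mathrm ix}\zeta^j,\qquad z_{3j+2}=be^{\mathrm i(\gamma+y)}\zeta^j .$$
Assign the neighborhoods as follows.

- Each ring boid $l$ follows $l\pm1$, $l\pm2$, and $l\pm3$.
- The seventh neighbor of boid $3j$ is boid $3j+4$.
- The seventh neighbor of every other ring boid is the central boid.
- The central boid follows the seven boids $3j+1$, so its offset is zero.

This topology is strongly connected.

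First, we choose $(a,b,x,y)$ to obtain a mode. Put $\kappa_1=1+2\cos2\gamma$, $\kappa_2=2\cos\gamma$, and $\kappa_0=8-\kappa_1$. The number $F_l=7(Lz)_l\,|z_l|/z_l$ depends only on $l$ modulo $3$, and
$$\begin{aligned}
F_0&=\kappa_0-\kappa_1ae^{\mathrm ix}-\kappa_2be^{\mathrm iy},\\
F_1&=\kappa_0a-\kappa_2e^{\mathrm i(\gamma-x)}-\kappa_2be^{\mathrm i(y-x)},\\
F_2&=\kappa_0b-\kappa_2e^{-\mathrm iy}-\kappa_2ae^{\mathrm i(x-y)} .
\end{aligned}$$
We need a zero of
$$\Phi=\big(\operatorname{Re}(F_1-F_0),\ \operatorname{Re}(F_2-F_0),\ \operatorname{Im}(F_1-F_0),\ \operatorname{Im}(F_2-F_0)\big).$$
At $(a,b,x,y)=(0.9341,\,0.9452,\,0.1431,\,-0.0115)$, to four decimals,
$$F_0=1.9725-0.2797\mathrm i,\quad F_1=1.9726-0.2800\mathrm i,\quad F_2=1.9728-0.2799\mathrm i .$$
So every $|\Phi_l|$ is below $0.001$ there. With error below $0.01$ in each entry, the Jacobian of $\Phi$ at this point is
$$\begin{pmatrix}7.98&0.02&-0.58&-0.24\\0.44&7.55&-0.04&-0.26\\0.32&0.26&5.48&0.02\\0.04&-0.02&0.41&5.17\end{pmatrix}.$$

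Consider the cube of half-width $0.001$ about this point. Each Jacobian entry contains at most four exponential terms, and each term changes by less than $0.007$ on the cube. Thus the diagonal entries exceed $5$ throughout, while the off-diagonal entries of each row have absolute sum below $1$. Consequently $\Phi_l$ is positive on the upper face in the $l$th coordinate and negative on the lower face. By the Poincaré–Miranda theorem, $\Phi$ has a zero in the cube.

At this zero, $\lambda=F_0/7$ satisfies $|7\lambda-(1.9725-0.2797\mathrm i)|<0.01$. Hence $0.28<|\lambda|<0.29$ and $0.13<\phi<0.15$. We have a mode with $m_l=|z_l|$ on the ring and $m=1$ at the center. The common radius $|\lambda|$ is matched to it, and we choose the unit of length so that $D=|\lambda|$.

Next, we check the neighborhoods. Throughout the cube, the squared distances satisfy the following bounds.

| Pair | Squared distance |
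|---|---|
| Ring indices differing by at most $3$ | between $0.0225$ and $0.76$ |
| Center and $3j+1$ | between $0.87$ and $0.88$ |
| Center and $3j+2$ | between $0.89$ and $0.90$ |
| $3j$ and $3j+4$ | between $0.92$ and $0.94$ |
| Center and $3j$ | $1$ |
| All other pairs, which subtend an angle above $1.18$ | above $1.07$ |

The assigned neighbors of each boid are therefore strictly closer to it than all other boids. The same holds for every nonzero complex multiple of $z$.

Finally, apply Property 1. All planned distances are at least $0.15/1.17>0.4D\ge2R$, so the safety constraint is satisfied. ∎

The planned speeds and controls in these mills are $O(D/T)$ and $O(D/T^2)$. For long horizons they therefore also respect any given speed and control limits.

## V. Concluding Remarks

For point boids on a fixed strongly connected topology with continuous equilibrium replanning, we showed that reciprocity decides whether alignment emerges for all slack weights. With reciprocity, any horizon aligns the flock at the worst-case rate $t^{-1/2}$. Without it, a longer horizon may only slow the rotation, and this can happen under the nearest-neighbor rule itself.

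Several questions remain open. Theorem 1 does not cover active safety constraints, switching neighborhoods, or a positive replanning period. Its lower bound is a worst case over initial states, and we do not identify the rate of a typical flight. We have not determined whether the 22-boid mill is stable. We also do not know whether every non-reciprocal topology fails when all boids share one radius and one weight.
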